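# STABILITY OF ε-APPROXIMATE SOLUTIONS IN BANACH SPACES: SLOW RATES AND THE FAILURE OF DUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how continuously, for the epigraphical distance, one ε-optimal solution of a convex problem can be chosen. Here $0<\varepsilon<1$, the ε-optimal solutions lie in the unit ball, and the optimal value lies in $[-1,1]$. We prove that every modulus $\omega$ with $\omega(\delta^2)\ge c\,\omega(\delta)$ is the best possible order in some reflexive space. We also construct a reflexive space that admits a Hölder choice, while its dual, although of nontrivial type, admits no uniformly continuous choice.

## 1. INTRODUCTION

Our aim is to find out what rates of stability are possible when a convex minimization problem is answered by a single approximate solution. Attouch and Wets [2] proved that the *set*

$$\varepsilon\text{-argmin}\,F=\{x;\ F(x)\le \inf F+\varepsilon\}$$

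depends on $F$ in a Lipschitz way in every normed space. A numerical method, however, returns one point, and then the geometry of the space matters.

Let $E$ be a real Banach space with closed unit ball $B_E$, and let $0<\varepsilon<1$. We consider the proper lower semicontinuous convex functions $F$ on $E$ with

$$|\inf F|\le 1,\qquad \varepsilon\text{-argmin}\,F\subset B_E. \tag{1.1}$$

Give $E\times\mathbf R$ the maximum norm. We write $d(F,G)$ for the epigraphical distance of radius 2: the supremum of the distances from the points of norm at most 2 in either epigraph to the other epigraph. For functions satisfying (1.1), Theorem 3.2 of [2] gives

$$\operatorname{haus}(\varepsilon\text{-argmin}\,F,\ \varepsilon\text{-argmin}\,G)\le \frac5\varepsilon\, d(F,G), \tag{1.2}$$

where haus is the Hausdorff distance.

An *ε-solver* is a map $S$ that assigns to each such $F$ a point $S(F)\in\varepsilon\text{-argmin}\,F$. Its modulus is

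$$m_S(\delta)=\sup\{\|S(F)-S(G)\|;\ d(F,G)\le\delta\}.$$

Two situations are well understood.

(a) *Conditioning is available.* Suppose $E$ is superreflexive, that is, has an equivalent uniformly convex norm. By Pisier's theorem [16] this norm can be chosen with a modulus of power type. The point of least norm of $\varepsilon\text{-argmin}\,F$ is then a Hölder solver; compare [3]. By Enflo's theorem [7], $E^*$ is also superreflexive. So stability obtained in this way always comes with a power rate, and always passes to the dual space.

(b) *The space contains the spaces $\ell_1^n$ uniformly*, or equivalently has no nontrivial type [13]. An elementary linear program shows that no solver is uniformly continuous. For each scenario $\sigma\in\{-1,1\}^n$, maximize

$$\sum_u z(u)\,\frac1n\sum_i\sigma_iu_i$$

over the unit ball of $\ell_1(\{-1,1\}^n)$. The optimal value is 1. The scenario $\sigma^i$, obtained by changing the $i$-th sign, alters the objective by at most $2/n$. If the $z_\sigma$ are ε-optimal, averaging over $\sigma$ and $i$ gives

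$$1-\varepsilon\le \tfrac12\operatorname{avg}\ \sigma_i\sum_u u_i\,(z_\sigma-z_{\sigma^i})(u)\le\tfrac12\max\|z_\sigma-z_{\sigma^i}\|_1 .$$

These facts suggest three questions. Does uniform stability always improve to a Hölder rate? Does it pass to the dual? Is (b) the only obstruction in reflexive spaces? We answer all three in the negative.

Call $\omega:\,]0,1]\to\,]0,\infty[$ a *slow modulus* if it is nondecreasing, tends to 0 at 0, and satisfies $\omega(\delta^2)\ge c\,\omega(\delta)$ for some $c>0$. Negative powers of $\log(1/\delta)$ or of its iterates are examples, for small $\delta$. Every slow modulus is at least a negative power of $\log(1/\delta)$ near 0. Our results hold for all $0<\varepsilon<1$.

- For every slow modulus $\omega$ there is a separable reflexive space in which the best modulus of an ε-solver is *exactly of order $\omega$* (Theorem 4.1).
- There is a separable reflexive space $X$ with Hölder ε-solvers such that $X^*$ has *no uniformly continuous ε-solver*. Even the ε-subdifferential of the norm of $X$ has no uniformly continuous selection on the unit sphere (Theorem 5.1). Both $X$ and $X^*$ have nontrivial type (Corollary 5.3).

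The second result contrasts with the Hilbert case. There the Yosida approximation is a Lipschitz selection of $\partial_\varepsilon F$ for every Lipschitz convex $F$ [2, Proposition 3.7].

For earlier work on selecting points from convex sets, and on uniformly continuous sections, see Przesławski and Yost [19], Benyamini and Lindenstrauss [5], and Kalton [10]. Spaces between (a) and (b) were discovered by James [9]. From Pisier and Xu [18] we take the idea of building them by real interpolation and studying them by truncation.

Our averaging constant is a weak form of Ball's Markov cotype [4], written with Cesàro means as in Mendel and Naor [14]. The companion property, nontrivial Markov type, was recently shown to force superreflexivity [15]. By (a), none of our spaces is superreflexive. Their instability comes from the fact, familiar from Block and Weinberger [6], that on a regular tree a constant is the divergence of a bounded flow.

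Section 2 begins with the selection of a point in a convex set, and reduces the construction of solvers to an averaging inequality. Section 3 introduces the finite dimensional building blocks and proves the lower bound. Section 4 deals with slow rates, and Section 5 with duality.

## 2. SELECTING A POINT IN A CONVEX SET – STABILITY BY AVERAGING

A *reversible chain* is a finite set $\Omega$ with a symmetric probability measure on $\Omega\times\Omega$. We give $\Omega$ the marginal measure, discard its null points, and denote the transition operator by $P$. For an integer $s\ge1$ put

$$\nabla f(x,x')=f(x)-f(x'),\qquad A=A_s=\frac1s\sum_{i=0}^{s-1}P^i .$$

For Hilbert-valued functions,

$$\mathbf E\langle\nabla f,\nabla f'\rangle=2\,\mathbf E\langle f,(I-P)f'\rangle,\qquad (I-P)A=\frac{I-P^s}{s}. \tag{2.1}$$

**DEFINITION 2.1** *For a Banach space $E$, let $\gamma_E(s)$ be the least constant such that*

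$$\|\nabla A_sf\|_{L^3}\le\gamma_E(s)\,\|f\|_{L^3}$$

*for every reversible chain and every $f:\Omega\to E$.*

Always $\gamma_E\le2$. The constant of an $\ell_3$-sum is the supremum of the constants of its summands. For a Hilbert space $H$, (2.1) bounds the norm of $\nabla A$ on $L^2$ by $2s^{-1/2}$. Interpolation with $L^\infty$ then gives

$$\gamma_H(s)\le 2s^{-1/3}. \tag{2.2}$$

**THEOREM 2.2** *Let $E$ be reflexive and $0<\varepsilon<1$.*

(i) *If $\gamma_E(s)=O(s^{-a})$ with $0<a\le1$, there is an ε-solver with $m_S(\delta)=O(\delta^{a/4})$.*

(ii) *If $\gamma_E(s)=O(\omega(1/s))$ for a slow modulus $\omega$, there is an ε-solver with $m_S(\delta)=O(\omega(\delta))$.*

PROOF By a *selector* we mean a choice of a point $f(K)\in K$ for every nonempty closed convex $K\subset B_E$. In view of (1.2), it suffices to find a selector with the stated modulus for the Hausdorff distance.

Put $\delta_n=2^{-2^n}$ and let $(r_k)_{k\ge0}$ be a subsequence of $(\delta_n)$. Set

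$$s_k=r_{k-1}/r_k,\qquad \eta_k=\gamma_E(s_k)+2r_{k-1}.$$

Start from any selector $f_0$. Obtain $f_k$ from $f_{k-1}$ by Lemma 2.3 below, with $r=r_{k-1}$ and $s=s_k$. For $k\ge1$ we then have

$$\|f_k(K)-f_k(L)\|\le\eta_k\quad\text{if }\operatorname{haus}(K,L)\le r_k,$$

and $\|f_{k+1}(K)-f_k(K)\|\le\eta_k+r_k\le2\eta_k$. If $\sum\eta_k<\infty$, the $f_k$ converge to a selector $f$ with

$$\|f(K)-f(L)\|\le5\sum_{i\ge k}\eta_i\quad\text{if }\operatorname{haus}(K,L)\le r_k. \tag{2.3}$$

For (i), take $r_k=\delta_k$. The right side of (2.3) is $O(r_{k-1}^a)=O(r_{k+1}^{a/4})$.

For (ii), take $r_0=\delta_0$, and let $r_k$ be the first $\delta_n$ with $\omega(\delta_n)\le\omega(r_{k-1})/2$. Then $\omega(r_k)\ge(c/2)\,\omega(r_{k-1})$ and $1/s_k\le r_k^{1/2}$. Hence $\eta_k=O(\omega(r_k))$, and the right side of (2.3) is $O(\omega(r_{k+1}))$. □

**LEMMA 2.3** *Let $E$ be reflexive, $f$ a selector, $r>0$, and $s\ge1$ an integer. Put*

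$$C(K)=\overline{\operatorname{conv}}\,\{f(L);\ \operatorname{haus}(K,L)\le r\}.$$

*There is a selector $\tilde f$ such that $\tilde f(K)$ is within $r$ of $C(K)$, and*

$$\|\tilde f(K)-\tilde f(L)\|\le\gamma_E(s)+2r\quad\text{if }\operatorname{haus}(K,L)\le r/s.$$

PROOF Take finitely many pairs $(K,L)$ at distance at most $r/s$, and a probability measure on them. After symmetrization it defines a reversible chain. On this chain $Af(K)\in C(K)$, and the mean of $\|Af(K)-Af(L)\|$ is at most $\gamma_E(s)$.

The product of the sets $C(K)$ is convex, and compact for the weak topologies. The minimax theorem therefore gives points $u(K)\in C(K)$ with $\|u(K)-u(L)\|\le\gamma_E(s)$ for all the chosen pairs. By compactness, one choice works for all pairs at distance at most $r/s$.

Since $K$ is convex, $u(K)$ is within $r$ of $K$. Let $\tilde f(K)$ be a nearest point of $K$ to $u(K)$. □

We shall estimate $\gamma_E$ with two tools. From now on $C$ denotes an absolute constant. Given $\alpha:\Omega\to[0,\infty[$, we always write

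$$b(x,x')=A\alpha(x)+A\alpha(x'),$$

so that $\|b\|_{L^3}\le2\|\alpha\|_{L^3}$. At pairs where $b=0$, all the quantities we estimate vanish, and we ignore those pairs.

Let $N_1\le N_0$ be norms on a finite dimensional space. Following Lions and Peetre [11], let $[N_0,N_1]$ be this space with the norm

$$\|z\|=\inf\Big\{\Big(\sum_{j\in\mathbf Z}c_j(z_j)^3\Big)^{1/3};\ z=\sum_j z_j\Big\},\qquad c_j=\max(2^{-j}N_0,\,2^jN_1),$$

where the sums are finite. Using a single term, and then summing $\min(2^jN_0^*,2^{-j}N_1^*)$ over $j$, we get

$$\|z\|\le2\sqrt{N_0(z)N_1(z)},\qquad \|\varphi\|_*\le4\sqrt{N_0^*(\varphi)N_1^*(\varphi)}. \tag{2.4}$$

For $M\ge1$ put

$$K_M(h)=\min\{N_0(h_0)/M+N_1(h_1);\ h=h_0+h_1\}.$$

**LEMMA 2.4** *Fix $s$ and $\kappa>0$. Suppose that, for every $M\ge1$, every reversible chain and every vector function $z$ on it,*

$$\|K_M(\nabla Az)\|_{L^3}\le\kappa\|\alpha\|_{L^3},\qquad\text{where }\alpha=\max(N_0(z)/M,\,N_1(z)). \tag{2.5}$$

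*Then $\gamma_{[N_0,N_1]}(s)\le C\sqrt\kappa$.*

PROOF We may assume $\kappa\le1$. Choose nearly optimal decompositions $f(x)=\sum_jf_j(x)$. For $j<0$ we have $c_0\le2^jc_j$, so these terms can be merged into $f_0$ at the cost of a factor 2.

For $j\ge0$, apply (2.5) to $z=2^jf_j$ and $M=4^j$. Then $\alpha=c_j(f_j)$. Let $h=\nabla Az=h_0+h_1$ attain $K=K_M(h)$. Both $N_0(h)/M$ and $N_1(h)$ are at most $b$. Hence $N_1(h_0)$ and $N_0(h_1)/M$ are at most $b+K$. For every integer $k\ge0$ it follows that

$$\max\{c_{j-k}(2^{-j}h_0),\ c_{j+k}(2^{-j}h_1)\}\le2^kK+2^{-k}(b+K).$$

Choose $4^{-k}$ comparable to $\kappa$. The right side then has $L^3$ norm at most $C\sqrt\kappa\,\|c_j(f_j)\|_{L^3}$. Summing the cubes over $j$ finishes the proof. □

The second tool is an inequality of Caccioppoli type.

**LEMMA 2.5** *Let $p_i\ge0$ and $m_i$ be finitely many real functions on a reversible chain, with*

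$$\sum_ip_i(x)\,|m_i(x')|\,|m_i(x'')|\le\alpha(x)\alpha(x')\alpha(x'')\quad\text{for all }x,x',x''. \tag{2.6}$$

*Put*

$$Q(x,x')=\sum_i\big(Ap_i(x)+Ap_i(x')\big)\,\big(\nabla Am_i(x,x')\big)^2 .$$

*Then $\|Q/b^2\|_{L^3}\le Cs^{-1/3}\|\alpha\|_{L^3}$.*

PROOF Averaging (2.6) in each variable gives $Q\le b^3$, so that $(Q/b^2)^3\le Q$. For any functions $p$ and $m$,

$$(p(x)+p(x'))(\nabla m)^2=2\nabla(pm)\,\nabla m-\nabla p\,\nabla(m^2).$$

Apply this to $Ap_i$ and $Am_i$. By (2.1) and (2.6),

$$\begin{aligned}\mathbf EQ&=\frac1s\sum_i\mathbf E\big[4\,Ap_i\,Am_i\,(I-P^s)m_i-2(Am_i)^2(I-P^s)p_i\big]\\&\le\frac6s\,\mathbf E\big[(A\alpha)^2(\alpha+P^s\alpha)\big]\le\frac{12}s\|\alpha\|_{L^3}^3.\qquad\square\end{aligned}$$

## 3. UNSTABLE LINEAR PROBLEMS ON GRAPHS OF LARGE GIRTH

Fix $0<\lambda\le1/2$, $q=1-\lambda$, $R\ge1$, and an integer $\nu\ge2R/\lambda$. Let $g$ be an integer that is sufficiently large in terms of $\lambda$ and $\nu$. In particular we require $2q^{g-2}\le1/\nu$.

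We need a finite $\nu$-regular subgraph $\mathcal G$ of a discrete cube, with vertex set $V$ and Hamming distance $|u-v|$, such that:

(G1) a nonbacktracking walk of length less than $g$ changes no coordinate twice;

(G2) vertices with $|u-v|<g$ are joined by a walk of length $|u-v|$.

We use the homology cover of [1]. Take a finite $\nu$-regular graph of girth at least $g$ [8], and a vertex $o$ in it. Let $V$ consist of the edge sets whose boundary modulo 2 is $o+p$ for some vertex $p$. A step in $\mathcal G$ adds or removes an edge at $p$.

A short nonbacktracking walk projects to a simple path, which gives (G1). If $|u-v|<g$, the symmetric difference of $u$ and $v$ is a forest with at most two vertices of odd degree. It is therefore a path, which gives (G2). By (G1), the girth of $\mathcal G$ is at least $g$.

For a vertex $v$ and a directed edge $e=(u,v)$, define functions on $V$ by

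$$k_v=q^{|\,\cdot\,-v|},\qquad w_e=\frac{k_u-k_v}{\lambda}.$$

Thus $w_e=k_u$ at the vertices closer to $u$, and $w_e=-k_v$ at the others. In terms of its positive part,

$$w_e=2w_e^+-\frac{k_u+k_v}{1+q}. \tag{3.1}$$

Functions on $V$ are paired with signed measures $z$ on $V$. Put

$$|z|_H^2=\sum_{u,v}q^{|u-v|}z(u)z(v),\qquad Jz(e)=\langle w_e,z\rangle .$$

The matrix $(q^{|u-v|})$ is a principal submatrix of a tensor power of a positive definite $2\times2$ matrix. So $|\cdot|_H$ is a Hilbert norm. In the dual norm,

$$|k_v|_{H^*}=1,\qquad |w_e|_{H^*}=\sqrt{2/\lambda}. \tag{3.2}$$

A *flow* is an antisymmetric function $y$ on the directed edges. Its divergence $\partial y(v)$ is the sum of $y(e)$ over the edges leaving $v$. We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for the counting norms. In sums and norms of flows, each edge is counted in one direction only. We have

$$|J\partial y-2y|_\infty\le\lambda|y|_1,\qquad \big|\,|\partial y|_H^2-2\lambda|y|_2^2\,\big|\le\lambda^2|y|_1^2. \tag{3.3}$$

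Indeed, $w_e$ changes by 2 across $e$, and by at most $\lambda$ across an edge with a different coordinate. Any other edge with the same coordinate is at distance at least $g-2$ from $e$, by (G1) and (G2). Across it the change is at most $2q^{g-2}\le\lambda$. This proves the first inequality. The second follows from it and the identity $\langle z,\partial y\rangle_H=\lambda\sum_ey(e)Jz(e)$.

Now define

$$N(z)=\max\big(|z|_H,\ |Jz|_\infty/R\big)\le|z|_1 .$$

Its dual norm is

$$N^*(\varphi)=\min\Big\{|\psi|_{H^*}+R|\xi|_1;\ \varphi=\psi+\sum_e\xi(e)w_e\Big\}\ge|\varphi|_\infty. \tag{3.4}$$

Our building blocks are a space of measures and, for $R=1$, a space of functions:

$$Y(\lambda,R)=[\,|\cdot|_1,\ N\,],\qquad X(\lambda)=[\,N^*,\ |\cdot|_\infty].$$

**THEOREM 3.1** *Let $E=Y(\lambda,R)^*$, or let $E=X(\lambda)$ and $R=1$. Suppose $64\sqrt\lambda\le1-\varepsilon$. Let $T$ map the unit sphere of $E$ into $B_{E^*}$, with $\langle\varphi,T\varphi\rangle\ge1-\varepsilon$. Then there are unit vectors $\varphi,\varphi'$ such that*

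$$\|\varphi-\varphi'\|\le32\lambda\sqrt R,\qquad \|T\varphi-T\varphi'\|\ge\frac{1-\varepsilon}{16\sqrt R}. \tag{3.5}$$

PROOF In both cases (2.4) gives

$$\tfrac14|\varphi|_\infty\le\|\varphi\|\le4\sqrt{|\varphi|_\infty N^*(\varphi)}.$$

In particular, $\|k_u\|\ge1/4$ and $\|w_e\|\le4\sqrt R$.

Let $\bar w_u$ be the average of $w_e$ over the edges leaving $u$. It agrees with $k_u$ at $u$. If $1\le|t-u|\le g-2$, exactly one neighbour of $u$ is closer to $t$, so $|\bar w_u(t)-k_u(t)|\le2/\nu$. At greater distances this difference is at most $2q^{g-2}$. Since $N^*(\bar w_u-k_u)\le2R$, we obtain

$$\|\bar w_u-k_u\|\le8\sqrt\lambda\le(1-\varepsilon)/8 .$$

Put $\varphi_u=k_u/\|k_u\|$ and $z_u=T\varphi_u$. Then $\langle k_u,z_u\rangle\ge(1-\varepsilon)/4$. Averaging over directed edges, and using $w_{(v,u)}=-w_{(u,v)}$, gives

$$\frac{1-\varepsilon}8\le\operatorname{avg}\,\langle w_{(u,v)},z_u\rangle=\frac12\operatorname{avg}\,\langle w_{(u,v)},z_u-z_v\rangle\le2\sqrt R\,\max\|z_u-z_v\|.$$

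On every edge, $\|\varphi_u-\varphi_v\|\le8\|k_u-k_v\|\le32\lambda\sqrt R$. □

For the upper bounds, we shall replace a given vector by one supported on a forest. The first step is the matching pursuit of [12].

**LEMMA 3.2** *Let $|z|_H\le1$ and $0<\delta\le1$. There is a flow $y$, supported on at most $2/(\lambda\delta^2)$ edges, with*

$$|y|_1\le\frac1{\lambda\delta},\qquad |z-\partial y|_H\le1,\qquad |J(z-\partial y)|_\infty\le\delta .$$

PROOF Start with $y=0$. As long as some edge $e$ has $j=J(z-\partial y)(e)>\delta$, add $j/2$ to $y(e)$. This decreases $|z-\partial y|_H^2$ by $\lambda j^2/2$. So the sum of the numbers $j^2$ is at most $2/\lambda$, and all the assertions follow. □

The second step is Maurey's sampling argument [17]. Consider a linear combination of Hilbert space vectors of norm at most $L$, whose coefficients have $\ell_1$ norm $m\le\lambda^{-3}$. Averaging $n$ independent samples gives mean square error at most $m^2L^2/n$. Hence:

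(S) *The combination is within $L\lambda^2$ of a combination of at most $2\lambda^{-10}$ of the same vectors, whose coefficients have $\ell_1$ norm at most $m$.*

**LEMMA 3.3** *There is $n_0=n_0(\lambda)$ with the following property, for $g$ large enough. Every set $W$ of at most $10\lambda^{-10}$ vertices lies in a rooted forest $\mathcal T\subset\mathcal G$ with $n\le n_0$ vertices such that:*

(i) *within each tree, the tree distance is $|u-v|$;*

(ii) *$q^{|u-v|}\le\lambda^{10}/n$ for $u,v$ in different trees;*

(iii) *every edge outside $\mathcal T$ has a direction $e$ for which $w_e^+\le\lambda^{10}$ on $W$.*

PROOF Put $l=\lceil10\lambda^{-10}\rceil$. Choose an integer $L_0\ge1$ with $l(L+1)q^L\le\lambda^{10}$ for all $L\ge L_0$. For some $L=4^iL_0$ with $0\le i\le l^2$, no distance between points of $W$ lies in $]L,4L]$. We take $g>8\cdot4^{l^2}L_0$.

Being at distance at most $L$ is then an equivalence relation on $W$. Choose a root in each class, and join it to the other members by the walks of (G2). This gives trees satisfying (i), with at most $l(L+1)$ vertices in all. Different trees are more than $2L$ apart, which gives (ii).

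Suppose an edge has, on each of its two sides, a point of $W$ within $L$ of the corresponding endpoint. These two points are joined through the edge by a nonbacktracking walk of length at most $2L+1$. They therefore belong to the same class. By the girth bound, this walk is their path in $\mathcal T$. This proves (iii). □

In such a forest let $v^-$ denote the parent of $v$. Write $u\preceq v$ if $u$ is $v$ or a descendant of $v$. For a measure $z$ on $\mathcal T$ put

$$a_z(v)=\sum_{u\preceq v}q^{|u-v|}z(u).$$

Let $y_z$ be the flow equal to $a_z(v)$ on $(v,v^-)$, and to zero outside $\mathcal T$. Checking on point masses, we find

$$|a_z|_\infty\le|z|_1,\qquad |a_z|_1\le|z|_1/\lambda,\qquad |\partial y_z|_1\le2|z|_1. \tag{3.6}$$

If $z$ is supported on $W$, then (3.1), (3.2) and Lemma 3.3 give, on all edges of $\mathcal G$,

$$|Jz-2y_z|_\infty\le2|z|_H+2\lambda^{10}|z|_1. \tag{3.7}$$

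Finally, we denote truncation at level $\theta$ by $\tau_\theta(t)=\operatorname{sign}(t)(|t|-\theta)^+$.

## 4. STABILITY OF ε-APPROXIMATE SOLUTIONS AT A PRESCRIBED RATE

**THEOREM 4.1** *Let $\omega$ be a slow modulus. There is a separable reflexive space $Y$ such that, for every $0<\varepsilon<1$:*

(i) *some ε-solver on $Y$ satisfies $m_S(\delta)=O(\omega(\delta))$;*

(ii) *there is $c_\varepsilon>0$ such that every ε-solver on $Y$ satisfies $m_S(\delta)\ge c\,_\varepsilon\,\omega(\delta)$ for all small $\delta$. This already holds for linear objectives on $B_Y$.*

PROOF Put $\delta_n=2^{-2^n}$, $\lambda_n=\delta_n^2$ and $R_n=\omega(\delta_n)^{-2}$. Let $Y$ be the $\ell_3$-sum of the spaces $Y(\lambda_n,R_n)$ over those $n$ for which $R_n\ge6$. It is separable and reflexive.

i) We apply Proposition 4.2 below to each summand. The term $R_n^{-1/2}=\omega(\delta_n)$ is needed only when $\delta_n<s^{-1/18}$. Consequently

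$$\gamma_Y(s)\le C\big(s^{-1/18}+\omega(s^{-1/18})\big)=O(\omega(1/s)),$$

and Theorem 2.2 applies.

ii) For a unit vector $\varphi\in Y^*$, let $F_\varphi$ equal $-\varphi$ on $B_Y$ and $+\infty$ elsewhere. These functions satisfy (1.1), and $d(F_\varphi,F_{\varphi'})\le\|\varphi-\varphi'\|$.

For $\varphi$ supported on the $n$-th summand, let $T\varphi$ be the $n$-th coordinate of $S(F_\varphi)$. Since $R_n$ grows at most exponentially in $n$, we have $32\lambda_n\sqrt{R_n}\le\delta_n$ for large $n$. Theorem 3.1 then gives, for large $n$,

$$m_S(\delta_n)\ge\frac{1-\varepsilon}{16}\,\omega(\delta_n).$$

For $\delta_n\le\delta\le\delta_{n-1}$ we have $\omega(\delta_n)\ge c\,\omega(\delta)$, which proves (ii). □

**PROPOSITION 4.2** *For $R\ge6$,*

$$\gamma_{Y(\lambda,R)}(s)\le C\max(R^{-1/2},\,s^{-1/18}).$$

*If $s\ge\lambda^{-9}$, the term $R^{-1/2}$ can be omitted.*

PROOF We verify (2.5). Let $z$ be a measure-valued function on a reversible chain, with $|z|_1\le M\alpha$ and $N(z)\le\alpha$. Put $h=\nabla Az$.

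If $s\ge\lambda^{-9}$, then (3.2) gives $K_M(h)\le N(h)\le\sqrt{2/\lambda}\,|h|_H$. By (2.2), we obtain (2.5) with $\kappa=Cs^{-1/9}$. This proves the last assertion.

In general put $\delta=\max(6/R,s^{-1/9})$. We shall obtain (2.5) with $\kappa=C\delta$.

a) *Representation by flows.* For each state $x$ there are flows $y=y(x)$ and $y^0=y^0(x)$ with

$$|Jz-2y|_\infty\le4\alpha,\qquad |\partial y|_1\le2M\alpha, \tag{4.1}$$

$$|y-y^0|_\infty\le3\alpha,\qquad |y^0|_1\le\alpha/\lambda,\qquad |y^0|_2\le2\alpha/\sqrt\lambda, \tag{4.2}$$

and with $y$ supported on at most $n_0+2/\lambda$ edges.

To see this, normalize $\alpha(x)=1$ and take $y^0$ from Lemma 3.2 with tolerance 1. Since $|\partial y^0|_H\le2$, formula (3.3) gives the bound on $|y^0|_2$. It also gives $|Jz-2y^0|_\infty\le2$.

If $|z|_1\ge1/\lambda$, take $y=y^0$. Otherwise use (S) to approximate $z$ by a sparse measure $z'$ with $|z-z'|_H\le\lambda^2$. Apply Lemma 3.3 to its support, and take $y=y_{z'}$. Then (4.1) follows from (3.2), (3.6) and (3.7). In both cases $|y-y^0|_\infty\le3$.

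By (4.1), $|y|_\infty\le R\alpha$. We require $g>3(n_0+2/\lambda)$, so that the supports of any three of the flows $y(x)$ together form a forest.

b) *Decomposition into paths.* The positive part $y^+$ is an acyclic flow. So it is a positive combination of directed paths, of total weight $|\partial y|_1/2\le M\alpha$.

Let $\mu(e)=y^+(e)$ be the weight of the paths through $e$. Let $\mu(e,e')$ be the weight of those in which $e'$ follows $e$, and $\mu(e,*)$ the weight of those ending with $e$. Define the following functions of the state:

$$p_{e,e'}=\mu(e,e'),\quad m_{e,e'}=\mu(e)-\mu(e,e'),\qquad p_{e,*}=\mu(e,*),\quad m_{e,*}=\mu(e).$$

We claim that

$$\sum_i p_i(x)\,m_i(x')\,m_i(x'')\le6MR^2\,\alpha(x)\alpha(x')\alpha(x''). \tag{4.3}$$

Expand the left side over triples of paths, one from each state. Each triple lies in a forest, so its common directed edges form a single segment. The triple is counted at most once, at the last edge of that segment. It remains to bound the total weight of the triples having a common directed edge.

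Root the forest, and take a common edge nearest to the root. Its upper endpoint is the highest vertex of at least one of the three paths, since otherwise the parent edge would also be common. A path has at most two edges at its highest vertex. Through any given edge, the paths of another state have weight at most $R$ times the value of $\alpha$ at that state. Summing over the three choices of the distinguished path proves (4.3).

Add to these functions the analogous ones defined with predecessors and starting edges. Let $Q$ be the sum in Lemma 2.5 for this whole family. After dividing the $p_i$ by $12MR^2$, that lemma gives

$$\|Q/b^2\|_{L^3}\le CMR^2s^{-1/3}\|\alpha\|_{L^3}. \tag{4.4}$$

c) *Truncation.* Fix a pair of states. Put $\eta=\nabla A\mu$ and $\theta=\delta Rb\ge6b$. With $\bar e$ the reverse of $e$, define the flow

$$\tilde y(e)=\tau_\theta(\eta(e))-\tau_\theta(\eta(\bar e)).$$

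At a vertex $v$, consider the sum of $\tau_\theta(\eta(e,e'))$ over the transitions through $v$. Lemma 4.3 below compares it with the sum of $\tau_\theta(\eta(e))$ over the incoming edges. Applied to predecessors, the lemma also compares it with the sum over the outgoing edges. Adding over $v$ gives

$$|\partial\tilde y|_1\le80\,Q/\theta^2 .$$

By (4.4), the $L^3$ norm of $|\partial\tilde y|_1/M$ is at most $C\delta^{-2}s^{-1/3}\|\alpha\|_{L^3}\le C\delta\|\alpha\|_{L^3}$.

d) *The remainder.* Put $\zeta=\nabla A\big((y^0)^+\big)$, a function on the directed edges, and $Z=\sqrt\lambda\,|\zeta|_2$. By (2.2) and (4.2),

$$\|Z\|_{L^3}\le4s^{-1/3}\|\alpha\|_{L^3}.$$

Moreover $|\eta(e)-\zeta(e)|\le3b$. Hence $|\tau_\theta(\eta(e))|\le|\zeta(e)|$, and the left side vanishes unless $|\zeta(e)|\ge b$. It follows that

$$\lambda|\tilde y|_2^2\le2Z^2,\qquad \lambda|\tilde y|_1\le\min(b,\,Z^2/b)\le Z .$$

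Now (3.3) gives $|\partial\tilde y|_H\le3Z$ and $|J\partial\tilde y-2\tilde y|_\infty\le Z$. Also $|Jh-2\tilde y|_\infty\le4b+4\theta$, by (4.1). Therefore

$$N(h-\partial\tilde y)\le|h|_H+4Z+5\delta b .$$

By (2.2), the right side has $L^3$ norm at most $C\delta\|\alpha\|_{L^3}$. Together with c), this proves (2.5), and Lemma 2.4 applies. □

**LEMMA 4.3** *Let $t=t_*+\sum_it_i$ be a finite sum, with $|t_*|\le p_*$ and $|t_i|\le p_i$. For $\theta>0$,*

$$\Big|\tau_\theta(t)-\sum_i\tau_\theta(t_i)\Big|\le\frac{80}{\theta^2}\Big(p_*t^2+\sum_ip_i(t-t_i)^2\Big).$$

PROOF Let $I=\{i;\ |t-t_i|<\theta/4\}$. Let $U$ be the sum of $|t_i|$ over $i\notin I$, with $|t_*|$ added if $|t|\ge\theta/4$. The right side of the inequality is at least $5U$.

If $|t|\le3\theta/4$, the truncations of $t$ and of the $t_i$ with $i\in I$ vanish. The left side is then at most $U$.

Otherwise $|t-\sum_It_i|\le U$. If $I$ has at most one element, the left side is at most $2U$. If $I$ has at least two, each $t_i$ with $i\in I$ has the sign of $t$ and modulus at least $2|t|/3$. So $U'=\sum_I|t_i|$ satisfies $U\ge U'-|t|\ge U'/4$. The left side is then at most $U'+U\le5U$. □

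REMARK 4.4 The best rate can be arbitrarily slow. Let $\omega_0$ be positive and nondecreasing on $]0,1]$, with limit 0 at 0. Then

$$\omega(\delta)=\sup_{k\ge0}2^{-k}\omega_0\big(\delta^{2^{-k}}\big)$$

is a slow modulus, and $\omega\ge\omega_0$.

## 5. STABILITY AND DUALITY – THE ε-SUBDIFFERENTIAL OF THE NORM

At a unit vector $\varphi$ of a space $X$,

$$\partial_\varepsilon\|\cdot\|(\varphi)=\{z\in B_{X^*};\ \langle\varphi,z\rangle\ge1-\varepsilon\}.$$

This is the set of ε-minimizers of $-\varphi$ on $B_{X^*}$. So a uniformly continuous ε-solver on $X^*$ yields a uniformly continuous selection of $\partial_\varepsilon\|\cdot\|$ on the unit sphere of $X$.

**THEOREM 5.1** *There is a separable reflexive space $X$ such that, for every $0<\varepsilon<1$:*

(i) *some ε-solver on $X$ satisfies $m_S(\delta)=O(\delta^{1/144})$;*

(ii) *$\partial_\varepsilon\|\cdot\|$ has no uniformly continuous selection on the unit sphere of $X$. In particular, $X^*$ has no uniformly continuous ε-solver.*

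PROOF Let $X$ be the $\ell_3$-sum of the spaces $X(1/n)$, $n\ge2$. Assertion (ii) follows from Theorem 3.1, applied to each summand.

For (i), by Theorem 2.2 it suffices to prove

$$\gamma_{X(\lambda)}(s)\le Cs^{-1/36}. \tag{5.1}$$

Put $\delta=s^{-1/9}$. We verify (2.5) with $\kappa=C\sqrt\delta$.

Let $f$ be defined on a reversible chain, with $|f|_\infty\le\alpha$ and $N^*(f)\le M\alpha$. By (3.4) we can write

$$f=f_0+\sum_e\chi(e)w_e,\qquad |f_0|_{H^*}+|\chi|_1\le M\alpha .$$

Put $h=\nabla Af$, $\psi=\nabla Af_0$ and $\xi=\nabla A\chi$.

If $\delta<\lambda$, we use $K_M(h)\le|h|_{H^*}/M$. By (2.2) and (3.2), its $L^3$ norm is at most $C\lambda^{-1/2}\delta^3\|\alpha\|_{L^3}$, which is enough.

Suppose now that $\delta\ge\lambda$. Let $\beta$ be the sum of $|\xi(e)|$ over the edges having an endpoint where $|h|>\delta b$. Apply Lemma 2.5 with one index for each edge $e$ and each endpoint $v$ of $e$, taking

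$$p_{e,v}=\frac{|\chi(e)|}{2M},\qquad m_{e,v}=f(v).$$

Condition (2.6) holds, and $\beta\le2MQ/(\delta b)^2$. Using also (2.2), we get

$$\|\beta\|_{L^3}\le C\delta M\|\alpha\|_{L^3},\qquad \big\|\,|\psi|_{H^*}\big\|_{L^3}\le2\delta^3M\|\alpha\|_{L^3}. \tag{5.2}$$

By duality,

$$M\,K_M(h)=\sup\{\langle h,z\rangle;\ |z|_1\le M,\ N(z)\le1\}.$$

Lemma 5.2 below, applied to $h/b$, bounds this supremum by

$$C\big(|\psi|_{H^*}+\sqrt\delta\,Mb+\beta/\sqrt\delta\big).$$

With (5.2) this proves (2.5), and Lemma 2.4 gives (5.1). □

**LEMMA 5.2** *Let $R=1$, $\lambda\le\delta\le1$ and $M\ge1$. Let*

$$h=\psi+\sum_e\xi(e)w_e,\qquad |h|_\infty\le1,\qquad |\xi|_1\le M .$$

*Call an edge bad if $|h|>\delta$ at one of its endpoints, and let $\beta$ be the sum of $|\xi(e)|$ over the bad edges. If $|z|_1\le M$ and $N(z)\le1$, then*

$$|\langle h,z\rangle|\le C\big(|\psi|_{H^*}+\sqrt\delta\,M+\beta/\sqrt\delta\big). \tag{5.3}$$

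PROOF If $M\ge\lambda^{-3}$, take $y$ from Lemma 3.2 with tolerance $\delta$. Then

$$|\langle h,\partial y\rangle|\le\frac2{\lambda\delta}\le2\delta M,\qquad |\langle h,z-\partial y\rangle|\le|\psi|_{H^*}+\delta M,$$

and (5.3) follows. So assume $M<\lambda^{-3}$.

a) *Reduction to a forest.* Apply (S) separately to the bad and the remaining terms of $\sum\xi(e)w_e$, and absorb the errors into $\psi$. The function $h$ is unchanged. Neither $|\xi|_1$ nor $\beta$ increases, and $|\psi|_{H^*}$ increases by at most $2\lambda$.

Apply (S) also to $z$. This changes $\langle h,z\rangle$ by at most $\lambda^2|h|_{H^*}\le|\psi|_{H^*}+\lambda M$. The new measure has $|z|_1\le M$ and $N(z)\le2$.

It suffices to prove (5.3) for these new data. Let $W$ consist of the support of $z$ and the endpoints of the edges supporting $\xi$. Let $\mathcal T$ be the forest of Lemma 3.3, with $n$ vertices. It contains all the edges supporting $\xi$. Write $\xi(v)=\xi(v,v^-)$, and $\xi(v)=0$ at the roots.

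b) *Summation by parts.* For a function $\varphi$ on $\mathcal T$, put

$$D\varphi(v)=\varphi(v)-q\varphi(v^-),$$

with the convention $\varphi(v^-)=0$ at a root. Put $t_v=1$ at the roots and $t_v=1-q^2\ge\lambda$ elsewhere. Let $k'_u$ equal $k_u$ on the tree of $u$, and 0 on the other trees. For every measure $\zeta$ on $\mathcal T$, a check on point masses gives

$$\langle\varphi,\zeta\rangle=\sum_va_\zeta(v)\,D\varphi(v),\qquad D\Big(\sum_u\zeta(u)k'_u\Big)=t\,a_\zeta. \tag{5.4}$$

Together with Lemma 3.3(ii), these identities imply

$$\Big|\,|\zeta|_H^2-\sum t\,a_\zeta^2\Big|\le\lambda^{10}|\zeta|_1^2/n. \tag{5.5}$$

The first identity in (5.4) also gives $|\zeta|_1\le2|a_\zeta|_1\le2\sqrt n\,|a_\zeta|_2$. Hence $|\zeta|_H^2\le2\sum t\,a_\zeta^2$. Every function on $\mathcal T$ is of the form $a_\zeta$, so duality yields

$$\sum(D\psi)^2/t\le2|\psi|_{H^*}^2. \tag{5.6}$$

Put $a=a_z$. Then

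$$\sum t\,a^2\le5,\qquad |a|_1\le M/\lambda,\qquad |a|_\infty\le C. \tag{5.7}$$

The first two bounds come from (5.5) and (3.6). The third comes from (3.7), except at a root $v$. There $a(v)$ differs from $\langle k_v,z\rangle$ by at most $\lambda^{10}M$.

For $e=(v,v^-)$, the restriction of $w_e^+$ to the tree of $v$ is mapped by $D$ to the indicator of $v$. On the other trees $|w_e|\le\lambda^{10}/n$. Put

$$\zeta=\sum_v\xi(v)\,\frac{\mathbf 1_v+\mathbf 1_{v^-}}{1+q},\qquad c=a_\zeta .$$

From (3.1), (5.4) and (5.6) we obtain a function $r$ on $\mathcal T$ with

$$Dh=r+2\xi-tc,\qquad \varrho:=\Big(\sum r^2/t\Big)^{1/2}\le2|\psi|_{H^*}+\lambda. \tag{5.8}$$

By (3.6), $|c|_\infty\le2M$ and $|c|_1\le2M/\lambda$.

c) *Truncation.* Put $\varphi=\tau_\delta(h)$. For real $u$ we have $|\tau_\delta(qu)-q\tau_\delta(u)|\le\lambda\delta$. Since $\tau_\delta$ is nondecreasing and 1-Lipschitz, we can therefore write

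$$D\varphi=\sigma\,Dh+\iota,\qquad 0\le\sigma\le1,\qquad |\iota|\le\lambda\delta. \tag{5.9}$$

Here we take $\sigma(v)=0$ whenever the edge $(v,v^-)$ is not bad. Thus $\sum\sigma|\xi|\le\beta$. Also $|\langle\varphi,\zeta\rangle|\le2\beta$, because $\varphi$ vanishes at both ends of every edge that is not bad.

Put $\mathcal E=\sum\sigma tc^2$. Insert (5.8) and (5.9) into $\langle\varphi,\zeta\rangle=\sum c\,D\varphi$. This gives

$$\mathcal E\le\varrho\sqrt{\mathcal E}+4M\beta+2\delta M+2\beta,$$

and hence

$$\mathcal E\le\varrho^2+12M\beta+4\delta M. \tag{5.10}$$

Now insert (5.8) and (5.9) into $\langle\varphi,z\rangle=\sum a\,D\varphi$. By (5.7),

$$|\langle\varphi,z\rangle|\le\sqrt5\,\big(\varrho+\sqrt{\mathcal E}\big)+C\beta+\delta M .$$

Finally, $|\langle h-\varphi,z\rangle|\le\delta M$ and $\sqrt{M\beta}\le\sqrt\delta\,M+\beta/\sqrt\delta$. Together with (5.10), these inequalities prove (5.3). □

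**COROLLARY 5.3** *The spaces $X$ and $X^*$ of Theorem 5.1 have nontrivial type. Thus nontrivial type, which is necessary for a uniformly continuous ε-solver, is not sufficient, even among separable reflexive spaces.*

PROOF Any map $f:\Omega\to E$ is the image, under a linear contraction, of the map $x\mapsto\|f(x)\|\mathbf 1_x$ into $\ell_1(\Omega)$. Hence $\gamma_E\le\sup_n\gamma_{\ell_1^n}$ for every Banach space $E$.

If $X$ contained the spaces $\ell_1^n$ uniformly, (5.1) would therefore give $\gamma_{X^*}(s)=O(s^{-1/36})$. By Theorem 2.2, this contradicts Theorem 5.1(ii). So $X$ has nontrivial type, and this property passes to the dual [13]. □

REMARK 5.4 We do not claim that the exponent $1/144$ is optimal. The solvers of Theorem 2.2 are obtained by compactness, so the upper bounds say nothing about computational cost. The lower bounds apply to every rule for choosing an ε-approximate solution.
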